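# Zig-Zagging in Conditional Subgradient Optimization — Complexity and Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract**

The subgradient projection method of Larsson, Patriksson and Strömberg was designed to remove the zig-zagging that slows Polyak's method at the boundary of the feasible set. We determine when it does so, for Polyak step lengths with known optimal value. Let $G$ bound the subgradients, let $\Delta$ bound their differences, and let $R$ be the initial distance to the solution set. On an *acute* polyhedron, that is, one without obtuse dihedral angles, the method reaches accuracy $\varepsilon$ in $O((\Delta R/\varepsilon)^2+\log(2+GR/\varepsilon))$ iterations, in place of the classical $O((GR/\varepsilon)^2)$. On every other polytope of dimension at least three, the classical order is attained by linear objectives, for every constant step length parameter. If a closed convex set $Y$ is compact, polyhedral or a cone, then the improved bound holds on $Y\times\Re_+$ if and only if $Y$ is an acute polyhedron. We also show that the improved bound holds on every closed convex set if the projected subgradient is used for the step length but not for the direction. Finally, for Lagrangean duals with bounded constraint residuals and zero initial multipliers, we obtain a bound in which the number of violated constraints replaces the number of dualized ones.

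**Keywords:** *Convex Programming, Nonsmooth Optimization, Conditional Subgradients, Polyak Step Lengths, Iteration Complexity, Lagrangean Relaxation.*

## 1 Introduction and motivation

The subgradient method of Polyak (1969) divides the objective gap by the squared norm of a subgradient to obtain its step length. At the boundary of the feasible set, most of this norm may come from a component which the subsequent projection cancels, and progress is then slow. Svanberg and Bååthe (1985), Kim and Um (1989) and, for general convex sets, Larsson et al. (1996) proposed to remove this component first. The device is common in Lagrangean relaxation (e.g., Beasley, 1993), and Larsson et al. report considerable gains on orthants, simplices and products of simplices. We prove that the gain is real on these sets, and that it is a special property of their geometry.

Let $f:\Re^n\mapsto\Re$ be convex and let $X\subseteq\Re^n$ be closed and convex. We study the program

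[P]
$$f^*=\min_{x\in X}f(x),$$

whose solution set $X^*$ is assumed nonempty and whose value $f^*$ is assumed known. One subgradient $\gamma(x)\in\partial f(x)$ is available at each $x\in X$. With $P_X$ denoting Euclidean projection, Polyak's method is

$$x^{t+1}=P_X\left(x^t-\alpha_t\gamma(x^t)\right),\qquad \alpha_t=\theta_t\,\frac{f(x^t)-f^*}{\|\gamma(x^t)\|^2}. \tag{1}$$

Throughout, the step length parameters satisfy

$$0<\varepsilon_1\le\theta_t\le 2-\varepsilon_2<2, \tag{2}$$

where we may assume that $\varepsilon_1\le1$. Let $N_X(x)$ be the normal cone of $X$ at $x$. The *projected subgradient* is

$$\gamma^X(x)=\arg\min\left\{\|\gamma\| \;\middle|\; \gamma\in\gamma(x)+N_X(x)\right\}, \tag{3}$$

and the *subgradient projection method* is

$$x^{t+1}=P_X\left(x^t-\alpha_t\gamma^X(x^t)\right),\qquad \alpha_t=\theta_t\,\frac{f(x^t)-f^*}{\|\gamma^X(x^t)\|^2}. \tag{4}$$

All methods stop if an optimal point is reached. Let $N(\varepsilon)$ be the first $t$ with $f(x^t)-f^*\le\varepsilon$, let $d_{X^*}$ denote distance to $X^*$, and put

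$$R=d_{X^*}(x^0),\qquad G=\sup_{x\in X}\|\gamma(x)\|,\qquad \Delta=\sup_{x,y\in X}\|\gamma(x)-\gamma(y)\|.$$

Polyak's argument gives the same a priori bound for (1) and (4), namely

$$N(\varepsilon)\le\frac{1}{\varepsilon_1\varepsilon_2}\left(\frac{GR}{\varepsilon}\right)^2. \tag{5}$$

Without constraints, $G$ is at most the diameter of the set of all subgradients, since this set contains zero. With constraints, $G$ also reflects the optimal Lagrange multipliers, and it can be arbitrarily larger than $\Delta$. We call a method *zig-zag free on $X$* if there is a constant $C$ such that

$$N(\varepsilon)\le C\left[\left(\frac{\Delta R}{\varepsilon}\right)^2+\ln\left(2+\frac{GR}{\varepsilon}\right)\right] \tag{6}$$

for all objectives, choices of subgradients, starting points and accuracies. In particular, such a method solves a problem with a linear objective in logarithmically many iterations.

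**Example 1 (Zig-zagging in spite of subgradient projection).** Let $X=\{x\in\Re^3\mid 2x_2\ge|x_1|;\ x_3\ge0\}$ and $f(x)=x_2+\eta x_3$, where $0<\eta<1/2$, and let $\theta_t\equiv1$. The solution is the origin. From $(0,0,1)^T$, the method (1) gives $x^t=(1+\eta^2)^{-t}(0,0,1)^T$. From $(6\eta,3\eta,5)^T$, the method (4) uses the projected subgradients $((-1)^t2/5,\,1/5,\,\eta)^T$ and gives

$$x^t=q^t\left((-1)^t6\eta,\ 3\eta,\ 5\right)^T,\qquad q=\frac{1-3\eta^2}{1+5\eta^2}.$$

These iterates jump back and forth across an obtuse edge. Both methods need on the order of $\eta^{-2}$ iterations to halve the gap, although $\Delta=0$. □

Our main result (Corollary 2) is that acute polyhedra are exactly the sets on which the method (4) avoids such behaviour. This holds among the polytopes of dimension at least three, and among the sets $Y\times\Re_+$ with $Y$ compact, polyhedral or a cone. The positive half follows from an analysis of the method

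$$x^{t+1}=P_X\left(x^t-\alpha_t\gamma(x^t)\right),\qquad \alpha_t=\theta_t\,\frac{f(x^t)-f^*}{\|\gamma^X(x^t)\|^2}, \tag{7}$$

which we show to be zig-zag free on every closed convex set. The negative half rests on a characterization of acute polyhedra among all closed convex sets (Theorem 2).

The convergence theory of conditional subgradient methods has been extended to inexact and deflected directions by Larsson et al. (2003) and d'Antonio and Frangioni (2009). Lee (2026) studies how the projection in (1) compensates for an inexact target value. Iterations of the type (7) occur in proximal subgradient splitting (Bello Cruz, 2017, and Díaz Millán and Pentón Machado, 2018), where the analysis is in terms of subgradient norms. We know of no earlier bound of the form (6) for (4) or (7), and of no characterization of the sets on which (4) improves on (1).

Bounds in terms of $\Delta$ are known for methods with more elaborate iterations. Nesterov (2015) obtains them by backtracking. They also hold when each iteration projects onto the intersection of $X$ with a cut, as in Lemaréchal et al. (1995), Kiwiel (1996), and Devanathan and Boyd (2024); see Richtárik and Mahran (2026, Theorem 3). For a method with the explicit Polyak radius, the bound of Richtárik and Mahran (2026, Theorem 4) retains a polynomial dependence on the gradient at the solution.

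Section 2 analyses the method (7). Section 3 contains the geometric theorem and the dichotomy for the method (4). Section 4 treats Lagrangean duals and the applications of Larsson et al. (1996), and Section 5 concludes.

## 2 Conditional step lengths

### 2.1 Preliminaries

Let $\psi_X$ be the indicator function of $X$, so that $\partial\psi_X=N_X$, and let $f^X=f+\psi_X$. Write

$$\delta_t=f^X(x^t)-f^*,\qquad s_t=\|\gamma^X(x^t)\|,\qquad d_t=d_{X^*}(x^t),$$

$$w_t=\|x^{t+1}-x^t\|,\qquad e_t=\|\gamma(x^{t+1})-\gamma(x^t)\|.$$

Since $\gamma^X(x^t)\in\partial f^X(x^t)$, we have $\delta_t\le s_td_t$. Part (a) of the next lemma is the basic inequality of Bello Cruz (2017).

**Lemma 1 (Estimates for one iteration).** *Every iteration of the method (7) satisfies*

(a) $d_{t+1}^2\le d_t^2-(2-\theta_t)\alpha_t\delta_t$,

(b) $w_t\le\alpha_ts_t$,

(c) $s_{t+1}\le w_t/\alpha_t+e_t$,

(d) $\delta_{t+1}\le\delta_t-w_t^2/\alpha_t+e_tw_t$.

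**Proof.** Let $v=(x^t-x^{t+1})/\alpha_t$. By the projection property, $v\in\gamma(x^t)+\partial\psi_X(x^{t+1})$. The convex function

$$\ell(y)=f(x^t)+\gamma(x^t)^T(y-x^t)+\psi_X(y)\le f^X(y)$$

thus has the subgradient $\gamma^X(x^t)$ at $x^t$ and the subgradient $v$ at $x^{t+1}$. For $x^*=P_{X^*}(x^t)$ it follows that

$$v^T(x^{t+1}-x^*)\ge\ell(x^{t+1})-\ell(x^*)\ge\delta_t-s_tw_t.$$

Hence

$$\|x^{t+1}-x^*\|^2=d_t^2-w_t^2-2\alpha_tv^T(x^{t+1}-x^*)\le d_t^2-2\alpha_t\delta_t+\alpha_t^2s_t^2,$$

which gives (a), because $\alpha_ts_t^2=\theta_t\delta_t$. Monotonicity of $\partial\ell$ gives $w_t^2/\alpha_t\le s_tw_t$, and hence (b).

Finally, the vector $v+\gamma(x^{t+1})-\gamma(x^t)$ belongs to $\gamma(x^{t+1})+\partial\psi_X(x^{t+1})$. Its norm is therefore at least $s_{t+1}$, which gives (c). It is also a subgradient of $f^X$ at $x^{t+1}$, which gives (d). □

### 2.2 Method analysis

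If the subgradient changes little, then (c) and (d) leave two possibilities. Either the step is largely realized and the gap decreases, or it is largely cancelled and the projected subgradient becomes shorter. Radzik (1992) uses a similar trade-off between gap and slope for the discrete Newton method.

**Theorem 1 (Complexity on an arbitrary closed convex set).** *Suppose that $\|\gamma(x)-\gamma(y)\|\le L\|x-y\|^\beta$ for all distinct $x,y\in X$, where $\beta\in[0,1]$. Let $g\ge0$ be a nondecreasing function, possibly zero, such that $f(x)-f^*\ge g(d_{X^*}(x))$ for all $x\in X$ with $d_{X^*}(x)\le R$. If $0<\varepsilon<\delta_0$, then the method (7), (2) satisfies*

$$N(\varepsilon)\le1+\frac{4}{\varepsilon_1}\ln\frac{s_0R}{\varepsilon}+\frac{576}{\varepsilon_1^3\varepsilon_2}\int_0^R\left(\frac{L}{\max\{\varepsilon,g(r)\}}\right)^{2/(1+\beta)}r\,dr. \tag{8}$$

**Proof.** Suppose that $\delta_0,\dots,\delta_T>\varepsilon$. For $t<T$, put

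$$p_t=\frac{\delta_t}{s_t},\qquad \tau_t=\frac{w_t}{\alpha_ts_t},\qquad \chi_t=\frac{Lp_t^\beta}{s_t}=\frac{Lp_t^{1+\beta}}{\delta_t}.$$

By Lemma 1(b), $w_t\le2p_t$, and so $e_t\le2\chi_ts_t$. Parts (c) and (d) then yield

$$\frac{s_{t+1}}{s_t}\le\tau_t+2\chi_t,\qquad \frac{\delta_{t+1}}{\delta_t}\le1-\varepsilon_1\tau_t^2+4\chi_t.$$

Let $\Phi_t=\ln\delta_t+\varepsilon_1\ln s_t$. From $\ln z\le z-1$ and $\tau-\tau^2\le1/4$ we obtain

$$\Phi_{t+1}-\Phi_t\le\varepsilon_1(\tau_t-\tau_t^2-1)+6\chi_t\le-\tfrac34\varepsilon_1+6\chi_t.$$

Let $\kappa=2/(1+\beta)\in[1,2]$. Considering separately $\chi_t\le\varepsilon_1/24$ and $\chi_t>\varepsilon_1/24$ shows that $6\chi_t\le\varepsilon_1/4+144\chi_t^\kappa/\varepsilon_1$. Summation gives

$$\frac{\varepsilon_1}{2}T\le\Phi_0-\Phi_T+\frac{144}{\varepsilon_1}\sum_{t<T}\chi_t^\kappa. \tag{9}$$

By Lemma 1(a), $\{d_t\}$ is nonincreasing. Hence $\varepsilon<\delta_0\le s_0R$ and $s_T\ge\delta_T/R>\varepsilon/R$, so that $\Phi_0-\Phi_T\le2\ln(s_0R/\varepsilon)$.

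Lemma 1(a) also gives $\varepsilon_1\varepsilon_2p_t^2\le d_t^2-d_{t+1}^2$. Since $\delta_t\ge\max\{\varepsilon,g(r)\}$ for $r\le d_t$,

$$\chi_t^\kappa=\left(\frac{L}{\delta_t}\right)^\kappa p_t^2\le\frac{2}{\varepsilon_1\varepsilon_2}\int_{d_{t+1}}^{d_t}\left(\frac{L}{\max\{\varepsilon,g(r)\}}\right)^\kappa r\,dr.$$

Inserting these estimates into (9) bounds $T$, and $T=N(\varepsilon)-1$ gives (8). □

Evaluating the integral gives the following rates.

**Corollary 1 (Rates of convergence).** *The method (7), (2) is zig-zag free on every closed convex set, with a constant depending only on $\varepsilon_1$ and $\varepsilon_2$. More precisely, up to such a constant factor, $N(\varepsilon)$ is at most $\ln(2+s_0R/\varepsilon)$ plus the quantity below.*

| Subgradients | Growth $g(r)$ | Bound |
|---|---|---|
| differences at most $\Delta$ | $0$ | $(\Delta R/\varepsilon)^2$ |
| differences at most $\Delta$ | $\mu r^2$ | $\Delta^2/(\mu\varepsilon)$ |
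| differences at most $\Delta$ | $\mu r$ | $(\Delta/\mu)^2\ln(2+\mu R/\varepsilon)$ |
| $L$-Lipschitz | $0$ | $LR^2/\varepsilon$ |
| $L$-Lipschitz | $\mu r^2$ | $(L/\mu)\ln(2+\mu R^2/\varepsilon)$ |

□

These are the rates of Polyak's method *without constraints* (see Polyak, 1969, and Hazan and Kakade, 2019). The constraints cost only an additive logarithm. Since $\Delta\le2G$, the first three entries are of optimal order in large dimension among methods that move in the span of the subgradients (Nemirovsky and Yudin, 1983, and Wang, 2025).

The proofs use only that $\psi_X$ is closed, proper and convex. They therefore apply to $f+\psi$ for any such $\psi$, provided that $\partial\psi(x^0)\ne\emptyset$, with $\partial\psi$ in place of $N_X$ and the proximal mapping of $\alpha_t\psi$ in place of $P_X$.

**Example 2 (Removal of the zig-zagging).** Apply the method (7) with $\theta_t\equiv1$ to Example 1, from $x^0=(6\eta,3\eta,5)^T$. Then $\alpha_0=40\eta/(1+5\eta^2)$ and $x^1=(0,0,5q)^T$. Next, $\gamma^X(x^1)=(0,0,\eta)^T$, and $x^2$ is the optimal solution. □

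## 3 The subgradient projection method

### 3.1 Preliminaries

A polyhedron $X$ with affine hull $A$ is *acute* if

$$X=\{x\in A\mid a_i^Tx\le b_i,\ i=1,\dots,m\},\qquad a_i^Ta_j\le0\quad(i\ne j), \tag{10}$$

where the vectors $a_i$ are parallel to $A$. Boxes and orthants are acute. So is the unit simplex, for which $a_i$ is $(1/n,\dots,1/n)^T$ minus the $i$th unit vector. Products of acute polyhedra are acute. By a theorem of Coxeter (1934), every acute polyhedron is an orthogonal product of simplices, simplicial cones and a subspace; we shall not need this.

**Proposition 1 (Coincidence of the two methods).** *If $X$ is an acute polyhedron, then $P_X(x-\alpha\gamma^X(x))=P_X(x-\alpha\gamma(x))$ for all $x\in X$ and $\alpha>0$. Hence Theorem 1 and Corollary 1 hold for the method (4) on $X$.*

**Proof.** Write $\gamma^X(x)=\gamma(x)+\nu$ with $\nu=\nu_0+\sum_{i\in J}\omega_ia_i$, where $\nu_0$ is orthogonal to $A$, the constraints in $J$ are active at $x$, and $\omega_i>0$. Minimality in (3) implies that $\gamma^X(x)$ is parallel to $A$ and orthogonal to $a_i$ for $i\in J$. Thus $y=x-\alpha\gamma^X(x)$ lies in $A$, and $a_i^Ty=b_i$ for $i\in J$.

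Let $z=P_X(y)$. Then $y-z=\sum_j\lambda_ja_j$ with $\lambda_j\ge0$, the sum being over the constraints active at $z$. If some $i\in J$ were inactive at $z$, then $a_i^Tz=b_i-\sum_j\lambda_ja_i^Ta_j\ge b_i$, a contradiction. Hence $\nu\in N_X(z)$, and $x-\alpha\gamma(x)-z=(y-z)+\alpha\nu\in N_X(z)$. □

We next identify the configuration responsible for Example 1. Let $Y$ be a nonempty closed convex set, and take its interior, boundary and unit normals relative to its affine hull. A boundary point $x$ is *smooth* if it has only one outer unit normal, $a(x)$. Two smooth points $x_1,x_2$ form a *zig-zag pair* if

$$0<a(x_1)^Ta(x_2)<1\qquad\text{and}\qquad x_1-x_2\in\operatorname{span}\{a(x_1),a(x_2)\}.$$

In other words, their normal lines meet, and their outer normals make an acute angle.

We use the following result of Ball (1980).

**Lemma 2 (Ball's criterion for strict convexity).** *Let $W$ be continuously differentiable on an open convex subset $U$ of a Euclidean space. Suppose that $\nabla W$ is one-to-one, and that $W$ minus some linear function has a local minimum in $U$. Then $W$ is strictly convex.* □

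**Theorem 2 (Characterization of acute polyhedra).** *A nonempty closed convex set $Y$ has no zig-zag pair if and only if it is an acute polyhedron.*

**Proof.** In (10), the normal at a smooth point is a positive multiple of some $a_i$, so there is no zig-zag pair.

Conversely, suppose that $Y$ has no zig-zag pair. We may assume that $Y$ is a proper subset of $\Re^d$ with nonempty interior, and that $d\ge2$. The proof has three parts. We show first that the smooth points form an open subset of the boundary, next that the boundary is flat near each of them, and finally that their normals satisfy (10).

For an interior point $z$, let $\rho(z)$ be its distance to the boundary. Every nearest boundary point $x$ lies on an inscribed ball. It is therefore smooth, and $x=z+\rho(z)a(x)$. Call $a(x)$ a *contact normal* of $z$. Since there is no zig-zag pair,

$$a^Ta'\le0\quad\text{for distinct contact normals } a,a' \text{ of the same point.} \tag{11}$$

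*Part 1.* Let $\bar x$ be smooth. The normal cone mapping is closed, so all unit normals at boundary points near $\bar x$ are close to $a(\bar x)$. By (11), there is an $r>0$ such that every interior point within distance $3r$ of $\bar x$ has a unique nearest boundary point. In this region $\rho$ is continuously differentiable, with $\|\nabla\rho\|=1$.

Let $z$ be an interior point within distance $r$ of $\bar x$. By Peano's theorem, the equation $\dot z=\nabla\rho(z)$ has a solution starting at $z$. It moves at unit speed and increases $\rho$ at unit rate, so it can be continued for time $r$. Its end point $z'$ satisfies $\|z'-z\|\le r$ and $\rho(z')\ge r$. Thus $z$ belongs to a closed ball of radius $r$ contained in $Y$. By taking limits, the same is true of every boundary point near $\bar x$. All these points are therefore smooth.

*Part 2.* Choose orthonormal coordinates with the last axis along $-a(\bar x)$. By Part 1, the boundary near $\bar x$ is the graph of a bounded, convex and continuously differentiable function $h$ on an open ball $U\subset\Re^{d-1}$, with $\|\nabla h\|<1$. For $H\in\Re$, put

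$$W_H(u)=\tfrac12\|u\|^2+\tfrac12\left(h(u)-H\right)^2.$$

The normal line at $(u,h(u))$ reaches height $H$ at the horizontal position

$$u-(H-h(u))\nabla h(u)=\nabla W_H(u).$$

Any two normals of this graph have a positive inner product. Distinct points with the same normal lie in a common supporting hyperplane, and so have disjoint normal lines. Hence an equality $\nabla W_H(u)=\nabla W_H(u')$ with $u\ne u'$ would produce a zig-zag pair. Every $\nabla W_H$ is therefore one-to-one.

Let $\mathcal H$ be the set of $H$ for which $W_H$ is convex on $U$. This set is closed, and it contains every $H\le\inf_U h$. To see that it is open, let $H\in\mathcal H$ and $u\in U$. By Lemma 2, $W_H$ is strictly convex. The function $v\mapsto W_H(v)-\nabla W_H(u)^Tv$ is thus smaller at $u$ than on a small sphere around $u$. The same holds for $v\mapsto W_{H'}(v)-\nabla W_H(u)^Tv$ when $H'$ is near $H$. This function then has a local minimum, and Lemma 2 gives $H'\in\mathcal H$.

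Consequently $\mathcal H=\Re$. As $H\to\infty$, the convex functions $(W_H-H^2/2)/H$ converge to $-h$. Thus $h$ is affine, and $Y$ coincides with a halfspace near $\bar x$.

*Part 3.* Suppose that smooth points $x,y$ have distinct normals $a,a'$ with $a^Ta'>0$. Then $a^T(x-y)>0$, since $a$ is not normal at $y$. Let $Y_r$ be the closed convex set of centres of balls of radius $r$ contained in $Y$. For small $r>0$, Part 2 shows that $x_r=x-ra$ and $y_r=y-ra'$ belong to $Y_r$, and we have $\tau=a^T(x_r-y_r)>0$.

Let $w=y_r+\tau a$. Then $a^Tw=a^Tx_r$. Also $w\notin Y_r$, because $w+ra'=y+\tau a\notin Y$. Let $z$ be the last point of $Y_r$ on the segment from $x_r$ to $w$. The point $z+ra$ belongs to $Y$ and to the supporting hyperplane at $x$. Hence $\rho(z)=r$, and $a$ is a contact normal of $z$.

Take points $z_k\to z$ on the segment beyond $z$. A subsequence of their nearest boundary points converges to a nearest boundary point of $z$, with normal $\nu$, say. By Part 2, these points eventually have the normal $\nu$ too, so that $\nu^T(z_k-z)=r-\rho(z_k)>0$. Thus $\nu^T(w-z)>0$. Since $a^T(w-z)=0$, we have $\nu\ne a$, and (11) gives $\nu^Ta\le0$. Further, $\nu^T(y_r-z)\le0$, because $y_r+r\nu\in Y$ and $\nu$ is normal at $z+r\nu$. Therefore

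$$\nu^T(w-z)=\nu^T(y_r-z)+\tau\nu^Ta\le0,$$

a contradiction.

Distinct normals at smooth points thus have nonpositive inner products, and there are only finitely many of them. A closed convex set with nonempty interior is the intersection of its supporting halfspaces at smooth points (Rockafellar, 1970, Theorem 18.8). This gives (10). □

### 3.2 Method analysis

Both lower bounds use the same planar calculation. Let $a_1,a_2$ be unit vectors with $k=a_1^Ta_2\in(0,1)$, and let $\sigma_1,\sigma_2>0$. For $\{i,j\}=\{1,2\}$, define

$$u_i=\frac{ka_i-a_j}{\sqrt{1-k^2}},\qquad c=-\frac{\sigma_2a_1+\sigma_1a_2}{\sqrt{1-k^2}}. \tag{12}$$

Then $u_i$ is a unit vector orthogonal to $a_i$, and $c^Tu_i=\sigma_i$ and $c^Ta_i<0$. Hence the shortest vector in $c+\Re_+a_i$ is $\sigma_iu_i$. Since $-u_i=ku_j+\sqrt{1-k^2}\,a_j$, we also have

$$ru_i-\alpha\sigma_iu_i\in k(\alpha\sigma_i-r)u_j+\Re_+a_j\qquad\text{whenever }\alpha\sigma_i>r. \tag{13}$$

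**Theorem 3 (Slow convergence on polytopes that are not acute).** *Let $X$ be a polytope of dimension at least three which is not acute, and let $\theta_t\equiv\theta\in(0,2)$. There is a constant $K$ such that, for every small $\varepsilon>0$, the method (4) has $N(\varepsilon)\ge1/(K\varepsilon^2)$ for some starting point and some linear objective with $G\le K$.*

**Proof.** We first find two facets that meet in a ridge (a face of codimension two) and whose normals have a positive inner product; compare Andreev (1970). Suppose that there are none. Within its hyperplane, facet $i$ is described by the inequalities of the facets sharing a ridge with it. The projection $y+\tau a_i$ of any $y\in X$ onto this hyperplane satisfies these inequalities, and so lies in $X$. Taking $y$ in the relative interior of another facet $j$ gives $\tau>0$, and hence $a_j^Ta_i\le0$. Thus $X$ would be acute.

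Let $a_1,a_2$ be the unit normals of two such facets, and let $E$ be their ridge. Place the origin in the relative interior of $E$. Since $\dim E\ge1$, there is a unit vector $e$ parallel to $E$, and $D=-\min_{x\in E}e^Tx$ is positive. Take $\sigma_1=\sigma_2=1$ in (12), and let $f(x)=(c+\eta e)^Tx$. The set of minimizers of $c^Tx$ over $X$ is $E$. As $X$ has finitely many vertices, $f^*=-\eta D$ for all small $\eta>0$.

Choose $\zeta_0\in(0,(1-k)D]$ so small that $ru_i-\zeta e$ lies in the relative interior of facet $i$ whenever $0<r\le\zeta_0$ and $0\le\zeta\le2\zeta_0$. At such a point the projected subgradient is $u_i+\eta e$, and the step length is

$$\alpha=\vartheta\left(r+\eta(D-\zeta)\right),\qquad \vartheta=\frac{\theta}{1+\eta^2}.$$

Put

$$\bar r=\frac{k\vartheta\eta D}{1-k\max\{0,\vartheta-1\}}=O(\eta),$$

and suppose that $0<r\le\bar r$ and $0\le\zeta\le\zeta_0$. Then $\alpha-r=\vartheta\eta(D-\zeta)+(\vartheta-1)r$ is positive. This is clear if $\vartheta\ge1$, and otherwise the first term is at least $\bar r$. Moreover, $k(\alpha-r)\le\bar r$ by the definition of $\bar r$. By (13), for small $\eta$ the next iterate is $r^+u_j-\zeta^+e$, where

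$$r^+=k(\alpha-r)\in(0,\bar r],\qquad \zeta^+=\zeta+\alpha\eta=\zeta+O(\eta^2).$$

Starting from $\bar ru_1$, it therefore takes $\Omega(\eta^{-2})$ iterations for $\zeta$ to exceed $\zeta_0$. Until then the gap exceeds $k\eta D$. Choose $\eta=\varepsilon/(kD)$. □

Here $R$ is at most the diameter of $X$, so the bound (5) is attained up to a constant factor. For a general convex set, one additional variable takes the place of the ridge.

**Theorem 4 (Slow convergence on general convex sets).** *Let the nonempty closed convex set $Y$ be compact, polyhedral or a cone, but not an acute polyhedron, and let $X=Y\times\Re_+$. There are constants $\varepsilon,K,\xi_0>0$ with the following property. For all $0<\eta\le\xi\le\xi_0$, the method (4) has*

$$N(\varepsilon)\ge\frac{\xi}{K\eta^2}$$

*on an instance with $G\le K$ and $R\le K/\eta$. The instance can be chosen in either of two ways:*

(a) *$f$ is linear, and the $\theta_t$ are suitable numbers in $[1-K\xi,1]$;*

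(b) *$f$ is piecewise linear with $\Delta\le K\xi$, and $\theta_t\equiv1$.*

**Proof.** We construct one sequence of iterates and then realize it in both ways.

By Theorem 2, there is a zig-zag pair $x_1,x_2$, with normals $a_1,a_2$. Place the origin at the point of the plane $x_1+\operatorname{span}\{a_1,a_2\}$ which lies in both supporting hyperplanes. Then $x_i=r_iu_i$. Since $a_j$ is not normal at $x_i$, we have $a_j^Tx_i<0$, and so $r_i>0$. Assume that $r_1\le r_2$, and put

$$\varepsilon=\frac{r_1r_2}{k},\qquad \sigma_2=r_2,\qquad \sigma_1=\begin{cases}r_1,&r_1=r_2,\\ r_1+k\xi/r_2,&r_1<r_2.\end{cases}$$

With $c$ from (12), let $\ell(x,y)=c^Tx+\eta y$. Since $c^Tx\ge0$ on $Y$, the assumption on $Y$ implies that $m=\min_Yc^Tx\in[0,r_2^2]$ is attained. It is attained in a bounded set independent of $\xi$: take $Y$ itself, one point from each face, or the apex, respectively.

Let $\bar\alpha_i=(r_i+r_j/k)/\sigma_i$. At $(x_i,y)$ with $y>0$, the projected gradient of $\ell$ is $(\sigma_iu_i,\eta)$. By (13), the step length $\bar\alpha_i$ leads to $(x_j,y-\bar\alpha_i\eta)$, provided that the last coordinate stays positive. Define $z^t=(x_{i(t)},y_t)$ by these alternating steps, starting from $i(0)=1$ and $\eta y_0=m+\varepsilon+2\xi$. The distance from $z^0$ to the minimizers of $\ell$ on $X$ is $O(1/\eta)$.

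Let $T$ be the last index with $\eta y_T>m+\varepsilon+\xi$. The $\bar\alpha_i$ are bounded, so $T\ge\xi/(K\eta^2)$ if $\xi_0$ is small and $K$ is large. For $t<T$ and $i=i(t)$, put

$$\ell_t=\ell(z^t)=r_i\sigma_i+\eta y_t,\qquad \lambda_t=\ell_t-\bar\alpha_i(\sigma_i^2+\eta^2)=\eta y_{t+1}-\frac{r_j\sigma_i}{k}.$$

Thus the prescribed step is the Polyak step for $\ell$ with the target value $\lambda_t$. The number $r_j\sigma_i/k$ equals $\varepsilon+\xi$ if $i=1$ and $r_1<r_2$, and equals $\varepsilon$ otherwise. Hence

$$m<\lambda_t<m+2\xi,\qquad \ell_t-\lambda_t>\varepsilon. \tag{14}$$

For (a), let $f=\ell$ and $\theta_t=(\ell_t-\lambda_t)/(\ell_t-m)$ for $t<T$. By (14), $\theta_t\in[1-2\xi/\varepsilon,1]$, and the gap at $z^t$ exceeds $\varepsilon$.

For (b), observe that the numbers $\ell_t$ are distinct and ordered in the same way as the numbers $\lambda_t$. If $r_1=r_2$, both sequences decrease strictly. If $r_1<r_2$, both decrease strictly along the indices of each parity. Moreover, for $i(t)=1$ and $i(t')=2$ we then have $\lambda_t<m+\xi<\lambda_{t'}$, and also $\ell_t<\ell_{t'}$ once $2\xi_0\le r_2^2-r_1^2$.

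List the pairs $(\ell_t,\lambda_t)$ in increasing order as $(\ell_{(p)},\lambda_{(p)})$, $p=1,\dots,T$. Put $\ell_{(0)}=-\infty$, $\ell_{(T+1)}=\infty$, $\lambda_{(0)}=m$, $\mu_0=1$, and

$$\mu_p=\mu_{p-1}\left(1+\frac{\lambda_{(p)}-\lambda_{(p-1)}}{\ell_{(p)}-\lambda_{(p)}}\right).$$

Define $\varphi(\tau)=\mu_p(\tau-\lambda_{(p)})$ for $\ell_{(p)}\le\tau<\ell_{(p+1)}$. The recursion makes $\varphi$ continuous. Its slopes increase from $1$ to at most $\exp(2\xi/\varepsilon)$, by (14). Hence $f=\varphi\circ\ell$ is convex, has the same minimizers on $X$ as $\ell$, and has $f^*=0$ and $\Delta=O(\xi)$.

Use the right derivative of $\varphi$ to select subgradients. If $\ell_t=\ell_{(p)}$, then $f(z^t)=\mu_p(\ell_t-\lambda_t)>\varepsilon$, and the projected subgradient is $\mu_p(\sigma_iu_i,\eta)$. The factor $\mu_p$ cancels in (4). With $\theta_t\equiv1$, the method therefore generates $z^0,\dots,z^T$. □

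With $\xi$ fixed, part (a) attains the order of (5) on linear objectives, with parameters as close to one as desired. With $\xi=\eta$, part (b) gives $\Omega(1/\eta)$ iterations, whereas the right-hand side of (6) is $O(\ln(1/\eta))$. Together with Proposition 1 and Theorem 3, this proves the main result.

**Corollary 2 (The dichotomy).**

(a) *Let $X$ be a polytope of dimension at least three, and let $\theta_t\equiv\theta\in(0,2)$. The subgradient projection method is zig-zag free on $X$ if and only if $X$ is acute.*

(b) *Let the nonempty closed convex set $Y$ be compact, polyhedral or a cone, and let $\theta_t\equiv1$. The subgradient projection method is zig-zag free on $Y\times\Re_+$ if and only if $Y$ is an acute polyhedron.*

*In the affirmative cases, the constant in (6) depends neither on the set nor on its dimension.* □

## 4 Applications

### 4.1 Lagrangean duals with many slack constraints

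Let $f$ be a negated Lagrangean dual function and let $X=\Re^n_+$. Then $\gamma_i(x)$ is the slack of the $i$th dualized constraint at the subproblem solution, and it is negative when that constraint is violated. Even $\Delta$ may be large here, since many slacks may vary. The next result shows that such variation is harmless as long as the slacks stay in fixed nonnegative ranges.

**Theorem 5 (Complexity in terms of the violated constraints).** *Let $X=\Re^n_+$ and $x^0=0$. For any $\omega\in\Re^n_+$, put $B(x)=\{i\mid\gamma_i(x)\notin[0,\omega_i]\}$ and*

$$\Lambda^2=\sup_{x\in X}\sum_{i\in B(x)}\max\{\gamma_i(x)^2,\omega_i^2\}.$$

*Then the method (4), (2) satisfies*

$$N(\varepsilon)\le\frac{6}{\varepsilon_1\varepsilon_2}\left(\frac{\Lambda R}{\varepsilon}\right)^2.$$

*In particular, if every $\gamma(x)$ has entries in $[-1,1]$, at most $V$ of them negative, then $\Lambda^2$ may be replaced by $V$.*

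**Proof.** By Proposition 1, $x_i^{t+1}=\max\{0,x_i^t-\alpha_t\gamma_i(x^t)\}$, and Lemma 1 applies. Suppose that $\delta_t>\varepsilon$ for $t<T$. Lemma 1(a) gives $S=\sum_{t<T}\alpha_t\le R^2/(\varepsilon_2\varepsilon)$.

Let $u_t$ be the sum of $\gamma_i(x^t)^2$ over those $i\notin B(x^t)$ with $x_i^{t+1}>0$. Let $v_t$ be the same sum over those $i\notin B(x^t)$ with $x_i^t>0=x_i^{t+1}$. For all remaining $i\notin B(x^t)$ we have $\gamma_i^X(x^t)=0$. Therefore

$$s_t^2\le\Lambda^2+u_t+v_t.$$

We bound $u_t$ and $v_t$ by two balances. A multiplier cannot lose more than it has gained, and it cannot return to zero more often than it has left zero. With $M_t=\sum_{i:\,x_i^t>0}\omega_i^2$, these balances take the form

$$\omega^Tx^{t+1}\le\omega^Tx^t+\alpha_t(\Lambda^2-u_t),\qquad M_{t+1}\le M_t+\Lambda^2-v_t.$$

Indeed, only coordinates in $B(x^t)$ can increase, and $\gamma_i^2\le\omega_i\gamma_i\le\omega_i^2$ outside $B(x^t)$. Since $x^0=0$, summation gives $\sum_{t<T}\alpha_tu_t\le\Lambda^2S$ and $\sum_{t<T}v_t\le\Lambda^2T$. As $\alpha_ts_t^2>\varepsilon_1\varepsilon$, the Cauchy–Schwarz inequality yields

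$$T\sqrt{\varepsilon_1\varepsilon}\le\sum_{t<T}\sqrt{\alpha_t(\Lambda^2+u_t)}+\sum_{t<T}\sqrt{\alpha_tv_t}\le(\sqrt2+1)\Lambda\sqrt{TS}.$$

The bound follows because $(\sqrt2+1)^2<6$. For the last claim, take $\omega_i=1$ for all $i$. □

Polyak's method has no such bound. For $f(x)=\max\{0,1-x_1\}+x_2+\dots+x_n$ we have $V=R=1$, while the method (1) with $\theta_t\equiv1$ gives $f(x^t)=(1-1/n)^t$ from the origin.

The order $VR^2/\varepsilon^2$ is best possible among methods that start at the origin and change a coordinate only after observing a nonzero subgradient entry there. To see this, take $J$ disjoint blocks $I_1,\dots,I_J$ of $V$ coordinates each, and let

$$f(x)=\max\Big\{0,\ \max_j\Big(2\varepsilon-\sum_{i\in I_j}x_i\Big)\Big\}.$$

The gradient of an active piece reveals at most one block, so $J=VR^2/(4\varepsilon^2)$ iterations are needed.

### 4.2 Facility location, matrix games and network flows

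In the facility location application of Larsson et al. (1996), the dualized constraints are $x_{ij}\le y_i$, for facilities $i$ and customers $j$. A subproblem solution assigns each customer once. It therefore violates at most $V$ constraints, where $V$ is the number of customers. If at least $k$ facilities must be open, every subgradient has squared norm at least $(k-1)V$. Theorem 5 removes this factor $k-1$ from (5). This supports the explanation given by Larsson et al., who attribute the slowness of Polyak's method to the many active nonnegativity constraints.

Their matrix game is posed on a unit simplex, their capacity allocation problem on a product of scaled unit simplices, and their multicommodity flow dual on an orthant. All these sets are acute, so Corollary 1 applies to the method they tested, when it is run with the exact optimal value. In the flow dual one may take $\omega$ to be the vector of arc capacities, and $\Lambda$ then involves only the overloaded arcs.

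Other simple sets behave differently. Each of the following has two facet normals with a positive inner product, and so falls under Theorem 3:

- the $\ell_1$-ball in dimension at least three;
- the set $\{x\in[0,1]^n\mid\sum_ix_i\le p\}$, where $n\ge3$ and $1<p<n$;
- the polytope of doubly stochastic matrices of order at least three.

Theorem 4 applies to the product of a half-line with any non-polyhedral second-order or semidefinite cone. On all these sets the method (7) retains the bound (6), using the same two projection problems per iteration as the method (4).

## 5 Conclusion and Discussion

Subgradient projection changes both the step length and the direction of Polyak's method. The change in step length accounts for the improvement. On every closed convex set, it reduces the dependence on the size of the subgradients, at fixed variation, from quadratic to logarithmic. The change in direction has no effect on acute polyhedra, and it destroys this guarantee on all other sets covered by Corollary 2.

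The optimal value has been assumed known. A lower bound within $\varepsilon/2$ of $f^*$ suffices for the upper bounds: used with $\theta_t\equiv1$, it corresponds to parameters in $[1,3/2]$ until accuracy $\varepsilon$ is reached. Cruder estimates, such as those arising from a duality gap, are not covered, and we have made no computational tests.

Two questions remain. For a non-polyhedral set $Y$, the dichotomy concerns $Y\times\Re_+$, and we have not classified the sets on which the method is zig-zag free without the additional variable. It would also be useful to know whether Theorem 5 has a counterpart for products of simplices.
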